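# The best $O(1/t)$ constant of deterministic parallel splitting methods with $d$ coupling rounds per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with $m$ separable blocks and a linear equality constraint. Xu's parallel splitting method (PSALMM) admits the proximal parameters $\tau>(m-4)/4$, at the price of a back substitution that passes through the constraint a second time. We ask what any method can obtain from $d$ such passes, or rounds, in each iteration. We allow all deterministic methods, with arbitrary memory and nonlinear corrections, on problems of unrestricted dimension. For every positive continuous spectral weight on the constraint residual, we determine the limit of $t$ times the minimax error after $t$ iterations. The limit is given by a one-sided polynomial approximation problem, and a fixed polynomial preconditioner attains it. For $d=2$ it is attained, for every weight, by PSALMM with unit step, tuned parameters, a short warm-up, and the back substitution solved for the original variables. We also show that the threshold for an ergodic estimate of PSALMM's form, with unit step and $d\ge2$ rounds, is exactly $\tau>m/d^2-1$.

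**Keywords:** augmented Lagrange method, parallel splitting, lower complexity bound, convergence rate, polynomial preconditioning

## 1 Introduction

Splitting versions of the augmented Lagrange method (ALM) are a standard tool for the problem

$$
\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b;\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}. \tag{1.1}
$$

Here $m\ge2$, the functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ are convex, the sets $\mathcal X_i$ are closed and convex, and $A_i\in\mathbb R^{l\times n_i}$. We write $\mathcal A=(A_1,\dots,A_m)$, $G=\mathcal A\mathcal A^T$ and $\mathcal X=\prod_i\mathcal X_i$. We assume that the Lagrange function

$$
L(x,\lambda)=\theta(x)-\lambda^T(\mathcal Ax-b) \tag{1.2}
$$

has a saddle point, and we denote the optimal value by $\theta^*$.

Call (1.1) *normalized* if $A_i^TA_i=I$ for all $i$. Then $0\preceq G\preceq mI$. If each $A_i$ has full column rank, the substitution $x_i\mapsto(A_i^TA_i)^{1/2}x_i$ normalizes the problem and turns the Jacobian ALM subproblems into ordinary proximal steps.

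### 1.1 The method PSALMM

Let $\beta>0$, $\tau>-1$ and $r=(1+\tau)\beta$. For a normalized problem, the prediction step of Xu [18] is

$$
\tilde\lambda^k=\lambda^k-\beta(\mathcal Ax^k-b),\qquad
\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\tilde\lambda^k)^TA_ix_i+\frac r2\|x_i-x_i^k\|^2\Big\}. \tag{1.3}
$$

The correction in [18] assigns new values to the products $A_ix_i$. Solving these equations for $x_i$ by least squares gives

$$
\begin{aligned}
x^{k+1}&=x^k-\nu\Big\{2(x^k-\tilde x^k)+\frac1{1+\tau}\mathcal A^T(\mathcal A\tilde x^k-b)\Big\},\\
\lambda^{k+1}&=\lambda^k-\nu\beta(\mathcal Ax^k+\mathcal A\tilde x^k-2b).
\end{aligned} \tag{1.4}
$$

We call (1.3)–(1.4) the *solved form* of PSALMM, and we use the same formulas for general $\mathcal A$. The original form is this scheme applied in the variables $A_ix_i$, for which $G=mI$. The two forms coincide on normalized problems with square $A_i$.

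Xu proves convergence and an $O(1/t)$ rate for $\nu\in(0,1)$ and $\tau>(m-4)/4$. Between two subproblem steps, (1.3)–(1.4) applies each of $\mathcal A$ and $\mathcal A^T$ twice. This raises two questions. Can a better correction get more from these two rounds? What can be gained from $d$ rounds?

### 1.2 A brief review of Jacobian splitting methods

The direct Jacobian splitting of ALM may diverge, and it can be repaired by a relaxation step of order $1/m$ [6]. Proximal terms restore convergence if $\tau>m-1$ [4], a condition later weakened to $\tau>0.75m-1$ [8]. The rank-two correction of [7] needs no such condition, but the multiplier block of its norm matrix is $(m+1)/\beta$. Thresholds should therefore be compared together with the constants in the convergence estimates.

Extra rounds are commonly spent on a Chebyshev polynomial preconditioner [15, 16]. They could also be spent on warm-started or adaptive inner iterations, which carry information from one outer iteration to the next.

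### 1.3 A brief review of lower bounds

Nemirovsky [12] determined the complexity of linear equations, where there are no subproblems. Lower bounds of order $1/t$ are known for linearly constrained problems [13], for communication rounds [1] and for proximal calls [17].

The closest results are [15, 16]. They count local oracle calls and matrix products separately, in gradient and subgradient models, and show that Chebyshev preconditioning has the optimal order. See [11] for recent bounds under strong convexity. Bounds that hold up to constant factors cannot distinguish the coefficients $1$, $3/4$ and $1/4$ above. As far as we know, the exact joint dependence on rounds and subproblem steps has not been determined.

### 1.4 Contributions and outline of the paper

Suppose that the nonzero eigenvalues of $G$ lie in an interval $J$. Measure the residual in the norm defined by $q(G)$, where $q$ is positive and continuous on $J$, and put

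$$
C_d(q)=\min\Big\{\max_{s\in J}\,s\,p(s)\ \Big|\ p\text{ is a polynomial},\ \deg p\le d-1,\ p\ge q\text{ on }J\Big\}. \tag{1.5}
$$

Our main result, Theorem 4.1, concerns deterministic methods with at most $d$ rounds in each iteration, on problems of unrestricted dimension. Their minimax error is

$$
\big(1+o(1)\big)\frac{R\Lambda\sqrt{C_d(q)}}{2t}\qquad(t\to\infty),
$$

where $R$ and $\Lambda$ are the primal and dual radii defined in Sec. 2.3. The upper bound comes from a known type of method. The new part is the lower bound, which shows that memory, warm starts and adaptive parameters cannot improve the leading constant.

There are three consequences.

- For $d=2$, the unimprovable ergodic estimates of the form (5.1) are exactly those of the solved form of PSALMM with $\nu=1$ and $(m-4)/4<\tau\le(m-2)/2$.
- For $d\ge2$, an estimate of PSALMM's form with unit step is possible if and only if $\tau>m/d^2-1$.
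- If $J=[\mu,\kappa]$ with $\mu>0$, and infeasibility is measured by the distance to $\{\mathcal Ax=b\}$, then $\sqrt{C_d}=\coth\big(d\operatorname{artanh}\sqrt{\mu/\kappa}\big)$.

Sec. 2 fixes the model and proves two elementary lemmas. Sec. 3 gives the upper bounds and Sec. 4 the lower bound. Sec. 5 derives the consequences.

## 2 Preliminaries

Residuals lie in the range $\mathcal Y$ of $\mathcal A$. Unless stated otherwise, we take multipliers in $\mathcal Y$ as well.

### 2.1 An ergodic estimate in view of VI

Let $w=(x,\lambda)$, $\Omega=\mathcal X\times\mathcal Y$ and $F(w)=(-\mathcal A^T\lambda,\ \mathcal Ax-b)$. The next lemma is the standard variational inequality (VI) argument of [9, 18]. We include the proof because we need the case $\nu=1$ and a possibly singular $H$.

**Lemma 2.1** *Let $H\succeq0$, $HM=Q$, $M^THM=Q^T+Q$ and $0<\nu\le1$. Suppose that $\tilde w^k\in\Omega$, that $w^{k+1}=w^k-\nu M(w^k-\tilde w^k)$, and that*

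$$
\theta(x)-\theta(\tilde x^k)+(w-\tilde w^k)^TF(\tilde w^k)\ge(w-\tilde w^k)^TQ(w^k-\tilde w^k),\quad\forall w\in\Omega. \tag{2.1}
$$

*Then $\bar x_t=\frac1t\sum_{k=0}^{t-1}\tilde x^k$ satisfies, for every solution $x^*$ and every $\lambda$,*

$$
L(\bar x_t,\lambda)-\theta^*\le\frac1{2\nu t}\|(x^*,\lambda)-w^0\|_H^2. \tag{2.2}
$$

**Proof** Put $w=(x^*,\lambda)$ and $e=w^k-\tilde w^k$. Then

$$
\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2=2\nu(\tilde w^k-w)^TQe+2\nu(1-\nu)e^TQe .
$$

We have $e^TQe=\frac12\|Me\|_H^2\ge0$. By (2.1) and $\mathcal Ax^*=b$, we also have $(\tilde w^k-w)^TQe\ge L(\tilde x^k,\lambda)-\theta^*$. Sum over $k$ and use convexity. $\square$

### 2.2 Methods with $d$ rounds

A method is given $b$, a starting point $x^0$, the number $t$ of iterations, and the constants that describe the problem class and the error. It learns about the problem through three kinds of calls:

- forward products $u\mapsto A_iu$;
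- transposed products $y\mapsto A_i^Ty$;
- subproblems $(u,r)\mapsto\arg\min\{\theta_i(x_i)+\frac r2\|x_i-u\|^2\mid x_i\in\mathcal X_i\}$, with any $r>0$.

A *round* is a batch of forward products followed by a batch of transposed products. An *iteration* consists of at most $d$ rounds followed by a batch of subproblems. A *$d$-round method* performs $t$ iterations and returns a point $\bar x$.

Every call, and the output, may be an arbitrary deterministic function of all earlier answers. A batch may contain many calls for each block. We require only that the total number of calls have a bound independent of the problem and its dimensions.

### 2.3 Problem classes and error

Let $J=[\mu,\kappa]$ with $0\le\mu<\kappa$. We consider two classes, both with unrestricted dimensions.

- $\mathcal P(J)$ consists of the problems (1.1) for which the nonzero eigenvalues of $G$ lie in $J$. No rank condition is imposed.
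- $\mathcal P_m$ consists of the normalized problems. For this class $J=[0,m]$.

A *weight* is a continuous function $q:J\to(0,\infty)$. For $y\in\mathcal Y$ let $\|y\|_q^2=y^Tq(G)y$. The dual norm is $\|\cdot\|_{1/q}$. Given $\Lambda>0$, the error of $\bar x\in\mathcal X$ is

$$
e_q(\bar x)=\theta(\bar x)-\theta^*+\Lambda\|\mathcal A\bar x-b\|_q=\max_{\|\lambda\|_{1/q}\le\Lambda}L(\bar x,\lambda)-\theta^* . \tag{2.3}
$$

Outside $\mathcal X$ the error is $+\infty$.

Given $R>0$, consider all problems of the class and all starting points for which some saddle point satisfies $\|x^*-x^0\|\le R$ and $\|\lambda^*\|_{1/q}\le\Lambda$. We denote by $\mathcal E_t$ the infimum, over $d$-round methods, of the supremum of $e_q(\bar x)$ over these instances.

### 2.4 Two vectors with matching moments

The minimum in (1.5) is positive. It is attained, because the feasible set is nonempty and the sublevel sets are compact. The following lemma is the dual of (1.5). The duality between polynomial approximation and matching moments is a familiar tool in statistical lower bounds [10].

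**Lemma 2.2** *Let $0<\gamma<C_d(q)$. There are a diagonal matrix $S$ with diagonal entries in $J$, and vectors $a$, $f$ and $c=S^{1/2}f$, such that $a$ and $c$ are unit vectors with disjoint supports,*

$$
(a+c)^TS^j(c-a)=0,\qquad j=0,\dots,d-1, \tag{2.4}
$$

*and*

$$
\eta:=a^Tq(S)a>\gamma\|f\|^2. \tag{2.5}
$$

**Proof** Consider the following linear inequalities in the coefficients of a polynomial $p$ of degree at most $d-1$:

$$
p(s)\ge q(s)\quad(s\in J),\qquad p(s)\le\gamma/s\quad(s\in J,\ s>0).
$$

They have no common solution. The inequalities at $d$ distinct positive points define a compact set, so some finite subsystem has no solution. By Farkas' lemma there are finitely many $s_i\in J$, $s_i'\in J\setminus\{0\}$ and $\rho_i,\rho_i'\ge0$ such that

$$
\sum_i\rho_i\,p(s_i)=\sum_i\rho_i'\,p(s_i')\quad\text{whenever }\deg p\le d-1,\qquad
\sum_i\rho_i\,q(s_i)>\gamma\sum_i\frac{\rho_i'}{s_i'} .
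$$

The two total masses are equal and positive, and we scale them to one. Let $S$ list first the $s_i$ and then the $s_i'$. Take $a=((\sqrt{\rho_i})_i,\,0)$ and $f=(0,\,(\sqrt{\rho_i'/s_i'})_i)$. $\square$

## 3 Algorithms

### 3.1 A polynomially preconditioned method

The following scheme is the relaxed primal-dual, or customized proximal point, method [2, 5] with a polynomial preconditioner as in [16]. We claim no novelty for it.

**Algorithm 1**

**Input:** $x^0$, $\lambda^0=0$, $r>0$, $\nu\in(0,1]$, and a polynomial $p$ of degree at most $d-1$ with $p(s)>0$ and $sp(s)\le1$ on $J$.

For $k=0,1,\dots$ compute

$$
\begin{aligned}
\tilde x_i^k&=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac r2\|x_i-x_i^k\|^2\Big\},\quad i=1,\dots,m,\\
\tilde\lambda^k&=\lambda^k-r\,p(G)\big(\mathcal A(2\tilde x^k-x^k)-b\big),\\
w^{k+1}&=w^k-2\nu(w^k-\tilde w^k).
\end{aligned}
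$$

**Output:** $\bar x_t=\frac1t\sum_{k<t}\tilde x^k$.

By Horner's rule, $d$ rounds suffice between two subproblem steps. The optimality conditions give (2.1) with

$$
Q=\begin{pmatrix}rI&\mathcal A^T\\ \mathcal A&\frac1rp(G)^{-1}\end{pmatrix}.
$$

This matrix is positive semidefinite because $p(G)^{-1}\succeq G$ on $\mathcal Y$. Hence Lemma 2.1 applies with $M=2I$ and $H=Q/2$, that is,

$$
\|(z,\lambda)\|_H^2=\frac r2\|z\|^2+\lambda^T\mathcal Az+\frac1{2r}\|\lambda\|_{1/p}^2. \tag{3.1}
$$

**Theorem 3.1** *For both classes, $\limsup_{t\to\infty}t\,\mathcal E_t\le\frac12R\Lambda\sqrt{C_d(q)}$.*

**Proof** Let $\hat p$ attain $C=C_d(q)$. Run Algorithm 1 with $p=\hat p/C$, $\nu=1$ and $r=\sqrt C\Lambda/R$. Since $\|\lambda\|_{1/p}^2\le C\|\lambda\|_{1/q}^2$, relations (2.2), (2.3) and (3.1) give

$$
e_q(\bar x_t)\le\frac{R\Lambda\sqrt C}{2t}+\frac{\Lambda\|\mathcal Ax^0-b\|_q}{2t}.
$$

To remove the last term, spend the first $k=\lfloor\sqrt t\rfloor$ iterations on the warm-up

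$$
x\leftarrow x-\kappa^{-1}\mathcal A^T(\mathcal Ax-b). \tag{3.2}
$$

This does not increase $\|x-x^*\|$, and it ends with

$$
\|\mathcal Ax-b\|^2\le R^2\max_{0\le s\le\kappa}s(1-s/\kappa)^{2k}\le\frac{\kappa R^2}{2k+1}.
$$

Apply the previous estimate to the remaining $t-k$ iterations. $\square$

### 3.2 The weight of PSALMM

Define

$$
q_\tau(s)=\frac1{1+\tau}\Big(1-\frac{s}{4(1+\tau)}\Big). \tag{3.3}
$$

This is the tangent line of the hyperbola $1/s$ at $s=2(1+\tau)$. It is positive on $[0,m]$ exactly when $\tau>(m-4)/4$.

**Lemma 3.1** *If $4(1+\tau)>\kappa$ and $0<\nu\le1$, the solved form (1.3)–(1.4) satisfies (2.2) with*

$$
\|(z,\lambda)\|_H^2=\frac r2\|z\|^2+\frac1{2r}\Big\|\lambda-\frac\beta2\mathcal Az\Big\|_{1/q_\tau}^2. \tag{3.4}
$$

**Proof** As in [18], the prediction satisfies (2.1) with the matrix $Q$ below, and we define $H$ by

$$
Q=\begin{pmatrix}rI&0\\-\mathcal A&\frac1\beta I\end{pmatrix},\qquad
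H^{-1}=Q^{-1}+Q^{-T}=\begin{pmatrix}\frac2rI&\frac\beta r\mathcal A^T\\ \frac\beta r\mathcal A&2\beta I\end{pmatrix}.
$$

The Schur complement of the upper left block of $H^{-1}$ is $2r\,q_\tau(G)\succ0$. Thus $H\succ0$, and block inversion gives (3.4).

With $M=H^{-1}Q$ we have $M^THM=Q^T+Q$. Finally, $Q(w^k-\tilde w^k)=(r(x^k-\tilde x^k),\ \mathcal A\tilde x^k-b)$, so (1.4) reads $w^{k+1}=w^k-\nu M(w^k-\tilde w^k)$. $\square$

## 4 Lower bound

**Theorem 4.1** *Let $m\ge2$ and $d\ge1$, and let $q$ be a weight. For each of the classes $\mathcal P(J)$ and $\mathcal P_m$, the minimax error of deterministic $d$-round methods satisfies*

$$
\lim_{t\to\infty}t\,\mathcal E_t=\frac12R\Lambda\sqrt{C_d(q)}.
$$

*The lower bound already holds for problems with $\theta=0$, affine sets $\mathcal X_i$, $b=0$ and $x^0=0$.*

The hard problem is a chain of copies of the matrix $S$ from Lemma 2.2. The matching moments prevent a method from crossing more than one copy per iteration. Throughout this section, fix $0<\gamma<C_d(q)$ and the corresponding $S,a,c,f,\eta$.

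### 4.1 A chain of cells

Consider vectors made of $t+1$ *cells*, numbered $0,\dots,t$, each of the size of $S$. Let $\mathbf S=\operatorname{diag}(S,\dots,S)$, and write $[v]=(v,\dots,v)$.

For $n=0,\dots,t+1$, let $g_n$ have $a+c$ in cell $n-1$, have $c-a$ in cell $n$, and vanish elsewhere. Entries in nonexistent cells are dropped. By (2.4) with $j=0$, the $g_n$ are mutually orthogonal. Moreover,

$$
\|g_0\|^2=\|g_{t+1}\|^2=2,\qquad\sum_ng_n=2[c].
$$

Define

$$
\Pi=I-\sum_{n=0}^{t+1}\frac{g_ng_n^T}{\|g_n\|^2},\qquad B=\Pi\,\mathbf S^{1/2},\qquad G_0=BB^T=\Pi\,\mathbf S\,\Pi .
$$

Since $\Pi$ is an orthogonal projector, the nonzero eigenvalues of $G_0$ lie in $J$.

**Lemma 4.1** *We have $B[f]=0$. If $v$ is a fixed vector whose support is contained in that of $a$, then*

$$
[v]^TB\,(\xi_0f,\dots,\xi_tf)=\tfrac12(\xi_0-\xi_t)\,a^Tv\qquad\text{for all real }\xi_0,\dots,\xi_t, \tag{4.1}
$$

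*and, for every continuous function $\varphi$ on $[0,\kappa]$,*

$$
\lim_{t\to\infty}\frac{[v]^T\varphi(G_0)[v]}{t+1}=v^T\varphi(S)v. \tag{4.2}
$$

**Proof** First, $B[f]=\Pi[c]=\frac12\Pi\sum_ng_n=0$.

Since $c^Tv=0$, we have

$$
g_0^T[v]=-a^Tv,\qquad g_{t+1}^T[v]=a^Tv,\qquad g_n^T[v]=0\quad(1\le n\le t). \tag{4.3}
$$

The vector $y=(\xi_0c,\dots,\xi_tc)$ satisfies $[v]^Ty=0$, $g_0^Ty=\xi_0$ and $g_{t+1}^Ty=\xi_t$. Substituting these values in $[v]^T\Pi y$ gives (4.1).

By (4.3), $\|(I-\Pi)[v]\|=|a^Tv|\le\|v\|$. The same bound applies to $Sv$, whose support is also contained in that of $a$. Hence $\|G_0[v]-[Sv]\|\le2\kappa\|v\|$, and by induction

$$
\|G_0^j[v]-[S^jv]\|\le2j\kappa^j\|v\|.
$$

As $\|[v]\|=\sqrt{t+1}\,\|v\|$, this proves (4.2) for polynomials. The Weierstrass theorem extends it to continuous functions. $\square$

Now append $N$ zero columns and $N$ zero rows to $B$, where $N$ will be chosen later. We call the new coordinates *padding*, and we extend the vectors and the matrices $\mathbf S$ and $G_0$ by zeros. Put $K=B^TB$.

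Let $V_n$ be the space of vectors that vanish on the cells $n,n+1,\dots,t$. Thus $V_0$ consists of the padding alone.

**Lemma 4.2** *For $0\le n<t$ and $0\le j\le d$, we have $K^jV_n\subset V_{n+1}$.*

**Proof** Let $W_j$ consist of the vectors in $V_{n+1}$ whose cell $n$ equals $S^{1/2}\pi(S)(c-a)$ for a polynomial $\pi$ of degree less than $j$. In particular, $W_0=V_n$. It suffices to prove $KW_j\subset W_{j+1}$ for $j\le d-1$.

For $x\in W_j$, write

$$
Kx=\mathbf Sx-\sum_{i=0}^{t+1}\frac{g_i^T\mathbf S^{1/2}x}{\|g_i\|^2}\,\mathbf S^{1/2}g_i .
$$

The vector $\mathbf Sx$ and the terms with $i\le n$ belong to $W_{j+1}$. The terms with $i>n+1$ vanish because the supports are disjoint. For $i=n+1$,

$$
g_{n+1}^T\mathbf S^{1/2}x=(a+c)^TS\,\pi(S)(c-a)=0
$$

by (2.4), since $s\pi(s)$ has degree at most $d-1$. $\square$

### 4.2 The hard problem

Let $\theta_i=0$, $b=0$, $x^0=0$ and $\alpha=R/(\sqrt{m(t+1)}\,\|f\|)$. For every $i$, put

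$$
\mathcal X_i=\{(\alpha f,\xi_1f,\dots,\xi_tf,0)\mid\xi_1,\dots,\xi_t\in\mathbb R\},\qquad
A_i=\begin{pmatrix}B/\sqrt m\\ \cos(2\pi i/m)\,E\\ \sin(2\pi i/m)\,E\end{pmatrix}. \tag{4.4}
$$

For the class $\mathcal P(J)$ take $E=0$. For the class $\mathcal P_m$ take $E=(I-K/m)^{1/2}$, so that $A_i^TA_i=I$.

In both cases, each $A_j^TA_i$ is a linear combination of $I$ and $K$. The sines and the cosines each sum to zero, so $G$ is block diagonal with leading block $G_0$. The problem therefore belongs to the required class.

By Lemma 4.1, $x_i^*=\alpha[f]$ and $\lambda^*=0$ form a saddle point, and $\|x^*\|=R$. Every subproblem is the projection onto $\mathcal X_i$. This projection acts cell by cell and maps $V_n$ into itself for $n\ge1$.

For orthogonal matrices $O_1$ and $O_2$, the *rotated problem* has the data $O_2A_iO_1^T$ and $O_1\mathcal X_i$. It belongs to the same class and has the same radii. The next lemma adapts the rotation argument of Nemirovsky [12].

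**Lemma 4.3** *Consider a $d$-round method that makes at most $N_0$ calls, and let $N>2N_0+m$. There is a rotated problem on which its output satisfies $O_1^T\bar x_i\in V_t$ for all $i$.*

**Proof** We construct $O_1$ and $O_2$ during the run, as isometries defined on growing subspaces $D_1$ and $D_2$. Initially both subspaces are zero.

Suppose that the method submits a vector with a nonzero component orthogonal to the current range of the relevant isometry. Choose a unit padding vector orthogonal to the current domain, and map it to the direction of that component. Such a padding vector exists, because the domains never have dimension above $2N_0+m$.

The submitted vector now has a preimage. Answer the call for that preimage in problem (4.4), extend the appropriate isometry so that its domain contains the answer, and return the image of the answer. Treat the $m$ output vectors as submitted vectors. At the end, extend both isometries to orthogonal matrices. All answers agree with the resulting rotated problem, so the constructed run is the actual run of the method on it.

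For a subspace $U\supset V_0$, let $Y(U)$ be the sum of the row padding and the spaces $A_iU$. Say that the run is *confined to $U$* if $D_1\subset U$ and $D_2\subset Y(U)$.

Adding padding vectors and performing forward products preserve confinement to $U$. Since $A_j^TY(U)\subset U+KU$, the run is confined to $U+KU$ after a batch of transposed products. By Lemma 4.2, at most $d$ rounds therefore lead from confinement to $V_n$ to confinement to $V_{n+1}$. The subproblem batch preserves the latter.

The run starts confined to $V_0$, so it ends confined to $V_t$. $\square$

### 4.3 Proof of Theorem 4.1

By Theorem 3.1, only the lower bound remains. Take any method and the rotated problem of Lemma 4.3, and express the output in the coordinates of (4.4).

If $\bar x\notin\mathcal X$, the error is infinite. Otherwise each $\bar x_i$ has the form $(\alpha f,\xi_1f,\dots,\xi_tf,0)$ with $\xi_t=0$.

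Extend $q$ to a positive continuous function on $[0,\kappa]$. This does not change the norm on $\mathcal Y$, and it lets us use test vectors outside $\mathcal Y$. Take $v=q(S)a$ and $\lambda=([v],0,0)$. Then $a^Tv=v^Tq(S)^{-1}v=\eta$. By (4.1), and by (4.2) with $\varphi=1/q$,

$$
\lambda^T\mathcal A\bar x=\frac{\sqrt m\,\alpha\eta}{2}=\frac{R\eta}{2\sqrt{t+1}\,\|f\|},\qquad
\lambda^Tq(G)^{-1}\lambda=(t+1)\big(\eta+o(1)\big).
$$

The term $o(1)$ depends neither on the method nor on $N$. The Cauchy–Schwarz inequality gives

$$
e_q(\bar x)=\Lambda\|\mathcal A\bar x\|_q\ge\big(1-o(1)\big)\frac{R\Lambda\sqrt\eta}{2(t+1)\|f\|}.
$$

By (2.5), $\liminf_{t\to\infty}t\,\mathcal E_t\ge\frac12R\Lambda\sqrt\gamma$. Let $\gamma$ increase to $C_d(q)$. $\square$

## 5 Consequences

### 5.1 PSALMM is optimal for two rounds

**Theorem 5.1** *Let $d=2$. For either class and every weight $q$, there are $\beta>0$ and $\tau$, with $\kappa/4<1+\tau\le\kappa/2$, for which the solved form of PSALMM with $\nu=1$ and $\lambda^0=0$ satisfies*

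$$
e_q(\bar x_t)\le\frac{R\Lambda\sqrt{C_2(q)}}{2t}\qquad\text{whenever }\mathcal Ax^0=b\text{ and }\|x^*-x^0\|\le R.
$$

*After the warm-up (3.2), it attains the limit in Theorem 4.1 without the condition $\mathcal Ax^0=b$.*

**Proof** Let the affine function $\hat p$ attain $C=C_2(q)$. Choose $s_0\in J$ with $s_0\hat p(s_0)=C$, and set $1+\tau=s_0/2$.

The function $1/s-\hat p(s)/C$ attains its minimum over $J\setminus\{0\}$, which is zero, at $s_0$. Its tangent line there is $q_\tau-\hat p/C$, and first-order optimality shows that this line is nonnegative on $J$. Thus $q_\tau\ge q/C>0$ on $J$. In particular, $4(1+\tau)>\kappa$.

Choose $\beta$ so that $r=\sqrt C\Lambda/R$, and apply Lemma 3.1. If $\mathcal Ax^0\ne b$, the warm-up makes the term $\mathcal Az$ in (3.4) tend to zero uniformly. $\square$

### 5.2 All attainable ergodic estimates

In this subsection and the next, the class is $\mathcal P_m$. Fix $r>0$. Call a weight $q$ *attainable with $d$ rounds* if, for every $t$, some $d$-round method guarantees

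$$
L(\bar x,\lambda)-\theta^*\le\frac1{4t}\Big(r\|x^*-x^0\|^2+\frac1r\|\lambda\|_{1/q}^2\Big),\qquad\bar x\in\mathcal X, \tag{5.1}
$$

for all problems, all $x^0$ with $\mathcal Ax^0=b$, all solutions $x^*$ and all $\lambda$. A larger weight gives a stronger estimate. An attainable weight is *maximal* if no other attainable weight dominates it pointwise.

**Theorem 5.2**

*(i) A weight $q$ is attainable with $d$ rounds if and only if some polynomial $p$ of degree at most $d-1$ satisfies $q\le p$ and $sp(s)\le1$ on $[0,m]$.*

*(ii) The maximal weights are the polynomials $p$, positive on $[0,m]$, for which $1-sp(s)$ has degree $d$, is nonnegative on $[0,m]$, and has all its zeros in $(0,m]$.*

*(iii) For $d=2$, the maximal weights are exactly the $q_\tau$ with $(m-4)/4<\tau\le(m-2)/2$.*

**Proof** (i) Sufficiency follows from Algorithm 1 with $\nu=1$ and (3.1). Conversely, (5.1) implies $\mathcal E_t\le R\Lambda/(2t)$ for $R=1$ and $\Lambda=r$. Theorem 4.1 then gives $C_d(q)\le1$.

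(ii) A maximal weight equals the polynomial supplied by (i). So let $p$ be any positive polynomial of degree at most $d-1$ with $P:=1-sp\ge0$ on $[0,m]$. Put $Z(s)=\prod_j(1-s/s_j)$, where the $s_j$ are the zeros of $P$ in $(0,m]$, counted with multiplicity. The polynomial $P/Z$ has no zero on $[0,m]$ and equals one at the origin. Hence $P/Z>0$ and $Z\ge0$ on $[0,m]$.

If $\deg Z<d$, then $p+\epsilon Z$ is attainable for small $\epsilon>0$, because $1-s(p+\epsilon Z)=Z\,(P/Z-\epsilon s)\ge0$. Thus $p$ is not maximal.

If $\deg Z=d$, let $p_1\ge p$ be a polynomial as in (i). Then $0\le1-sp_1\le P$, so $Z$ divides $1-sp_1$. Comparing degrees and values at zero gives $p_1=p$. By (i), $p$ is maximal.

(iii) For $d=2$, (ii) forces $1-sp(s)=(1-s/s_0)^2$ with $0<s_0\le m$. This means $p=q_\tau$ with $s_0=2(1+\tau)$. Positivity on $[0,m]$ means $s_0>m/2$. $\square$

**Remark 5.1** Solving the back substitution matters. The original form works with $G=mI$, so its estimate has the constant weight $q_\tau(m)\le1/m$, with equality only at $\tau=(m-2)/2$. The weight $1/m$ is already attainable with one round. The solved form has the whole tangent line as its weight. In the range of (iii), $C_1(q_\tau)=m/(1+\tau)$ and $C_2(q_\tau)=1$, so the second round improves the optimal constant by a factor in $[\sqrt2,2)$.

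### 5.3 The threshold for the proximal parameter

For $\mathcal Ax^0=b$ and $\lambda^0=0$, the estimate of Lemma 3.1 has the form

$$
L(\bar x,\lambda)-\theta^*\le\frac1{4\nu t}\Big((1+\tau)\beta\|x^*-x^0\|^2+\frac1\beta\|\lambda\|_h^2\Big),\qquad h(0)=1, \tag{5.2}
$$

with $h(s)=(1-s/(4+4\tau))^{-1}$. The condition $h(0)=1$ fixes the meaning of $\beta$ and $\tau$. Without it, they could be changed by rescaling $h$. We now allow any weight $h$ with $h(0)=1$, however large it is elsewhere.

**Theorem 5.3** *Let $d\ge2$, $\beta>0$, $\tau>-1$ and $0<\nu\le1$. There is a weight $h$ for which $d$-round methods guarantee (5.2), with the same quantifiers as in (5.1), if and only if*

$$
\tau>\frac{\nu^2m}{d^2}-1 .
$$

We use two classical facts about the Chebyshev polynomial $T_d$ [14]. Let $\deg P\le d$ and $|P|\le1$ on $[-1,1]$. Then $|P'(1)|\le d^2$, with equality only for $P=\pm T_d$ (Markov's inequality). Also, $|P(y)|\le T_d(y)$ for $y>1$.

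**Proof** Estimate (5.2) is (5.1) with $r=(1+\tau)\beta/\nu$ and $q=\nu^2/((1+\tau)h)$. We must therefore show that the values $q(0)$ of attainable weights fill the interval $(0,d^2/m)$.

Let $p$ be as in Theorem 5.2(i). Then $|1-2sp(s)|\le1$ on $[0,m]$, and Markov's inequality gives $q(0)\le p(0)\le d^2/m$. The equality $p(0)=d^2/m$ forces $p$ to be

$$
p_T(s)=\frac{1-T_d(1-2s/m)}{2s}.
$$

This polynomial vanishes at $m\sin^2(\pi/d)\in(0,m]$, which contradicts $p\ge q>0$.

Conversely, for $0<\epsilon<1$, the polynomial $p=(1-\epsilon)p_T+\epsilon/m$ is positive and satisfies $sp(s)\le1$ on $[0,m]$. As $\epsilon\to0$, we have $p(0)\to d^2/m$. Scaling $p$ down gives every smaller positive value. $\square$

For $d=2$ and $\nu=1$, this is exactly Xu's condition $\tau>(m-4)/4$. Three rounds lower the threshold to $(m-9)/9$, and four rounds to $(m-16)/16$. The restriction reflects a finite speed of propagation along the chain, as in the Courant–Friedrichs–Lewy condition [3]. Theorem 5.3 concerns estimates of the form (5.2). It does not exclude convergence with a weaker estimate.

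### 5.4 Constraints with a given condition number

Let $\mu>0$ and $q(s)=1/s$. Then $\|\mathcal A\bar x-b\|_q$ is the distance from $\bar x$ to $\{\mathcal Ax=b\}$, and $\|\lambda\|_{1/q}=\|\mathcal A^T\lambda\|$.

**Theorem 5.4** *For this weight and the class $\mathcal P([\mu,\kappa])$,*

$$
\lim_{t\to\infty}t\,\mathcal E_t=\frac{R\Lambda}2\coth\Big(d\operatorname{artanh}\sqrt{\mu/\kappa}\Big).
$$

**Proof** We seek the least $C$ for which $1\le sp(s)\le C$ on $J$ for some $p$ of degree at most $d-1$. Since $sp(s)$ cannot be identically one, $C>1$. The polynomial $(C+1-2sp(s))/(C-1)$ has modulus at most one on $J$ and equals $(C+1)/(C-1)$ at zero. Hence

$$
\frac{C+1}{C-1}\le T_d\Big(\frac{\kappa+\mu}{\kappa-\mu}\Big)=\cosh(2du),\qquad\text{where }\tanh u=\sqrt{\mu/\kappa}.
$$

The shifted Chebyshev polynomial gives equality. Thus $C_d(q)=\coth^2(du)$, and Theorem 4.1 applies. $\square$

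In this model, Chebyshev preconditioning is therefore optimal including the leading constant, for every $d$. For $d=2$, the proof of Theorem 5.1 selects $1+\tau=(\kappa+\mu)/4$. The worse the conditioning, the closer this parameter lies to the boundary $1+\tau=\kappa/4$ of PSALMM's range.

## 6 Conclusions

We have determined the asymptotic minimax error of deterministic splitting methods with at most $d$ coupling rounds in each iteration, for every positive continuous weight on the residual. A fixed polynomial preconditioner is optimal. With two rounds, the solved form of PSALMM attains the optimum, and no other correction can lower the threshold $(m-4)/4$ while keeping an estimate of the form (5.2) with unit step. With $d\ge2$ rounds that threshold is $m/d^2-1$.

The lower bound is asymptotic in $t$ and uses dimensions that grow with $t$. It does not cover randomized methods, or methods that use $d$ rounds only on average.
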